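# Confidence Intervals for Boosted Random Forests and Gradient Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a central limit theorem for least-squares boosting with subsampled, honest CART trees. It covers boosted random forests and stochastic gradient boosting with a small learning rate. Earlier limit theorems assume that the effect of the fitted noise on later trees is negligible or absent. Here every tree is grown greedily on the current residuals, and no such assumption is made. At all test points outside a set of vanishing probability, the studentized error is asymptotically standard normal, with a variance estimate computed in one backward pass through the ensemble. Under undersmoothing, this gives asymptotically exact confidence intervals for the regression function. The proof replaces the ensemble by a small random selection of its trees, and shows that these trees can be described, given their own subsamples, with far fewer bits than they have leaves.

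## 1 Introduction

Boosting builds a regression estimate by repeatedly fitting trees to the residuals of the current fit (Friedman, 2001). Stochastic gradient boosting adds one subsampled tree per round and uses a small learning rate (Friedman, 2002). A boosted random forest adds a whole forest per round and stops after a few rounds (Breiman, 2001; Ghosal and Hooker, 2021).

Confidence intervals for a single forest rest on two facts. Each tree depends on its own subsample only, so the forest is a $U$-statistic. In an honest tree, moreover, the responses averaged in the leaves have no influence on the splits. Both facts fail from the second round of boosting onward, because each residual depends on the whole sample.

Existing theory handles this feedback by assumption. Ghosal and Hooker (2021) suppose that the second forest is asymptotically equivalent to one trained on residuals from the *expected* first forest. Zhou and Hooker (2022) change the boosting update, and suppose that tree structures are isolated from the leaf responses and eventually stop adapting. To our knowledge, it has remained open whether boosting with deep greedy trees, grown on the actual residuals, admits normal confidence intervals.

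We show that it does for honest subsampled trees, at most test points. The update is the usual one and splits maximize the CART criterion. All trees draw their subsamples from the same data, so an observation chooses splits in some trees and supplies leaf values in others. Our variance estimate includes the feedback between rounds, which in general cannot be dropped.

The proof does not require a greedy tree to be stable as a whole. A small change in the residuals may move a split near the root and thereby change every node below it. But large nodes are few, and their splits can simply be recorded. Given the box of a small node, its split can nearly always be predicted from the tree's own subsample. A few trees therefore carry too little information about the remaining noise to distort its distribution at a typical test point. We show that a few trees suffice to approximate the entire ensemble.

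The result has limits. The dimension is fixed, leaves have polylogarithmic size, and subsamples are polynomially smaller than the sample. We allow an exceptional set of test points of vanishing probability, and we do not treat trees that are not honest.

### 1.1 Literatures

Asymptotic normality of subsampled forests was established by Mentch and Hooker (2016) and Wager and Athey (2018), and refined by Peng, Coleman and Mentch (2022) and Ritzwoller and Syrgkanis (2026). Our conditions on trees are modeled on those of Wager and Athey (2018) and Athey, Tibshirani and Wager (2019). Wager and Walther (2015) bound the noise in adaptively chosen leaves uniformly. Such bounds give the right order up to logarithms, but no limit law.

The closest work on boosted forests is Ghosal and Hooker (2021). They allow general trees and a fixed test point, subject to the equivalence condition above. The closest work on gradient boosting is the Boulevard algorithm of Zhou and Hooker (2022), which averages shrunken trees. That approach was extended by Fang, Tan and Hooker (2025), and to additive models by Fang, Tan, Pipping-Gamon and Hooker (2026). Bühlmann and Yu (2003) analyze boosting with a fixed linear smoother. Dombry and Duchamps (2024) study the limit of vanishing learning rate for softmax trees, and Ustimenko, Beliakov and Prokhorenkova (2023) relate boosting to Gaussian process inference.

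Our proof borrows several ideas:

- Approximating an average by a few random terms is Maurey's method (Pisier, 1981), applied to voting classifiers by Schapire, Freund, Bartlett and Lee (1998). We use Bernoulli sampling, as for incomplete $U$-statistics (Janson, 1984).
- Conditioning on a subsample and counting short descriptions comes from sample compression (Littlestone and Warmuth, 1986); see also Dwork et al. (2015).
- Our count of the points that can share a leaf follows Lin and Jeon (2006).
- Coverage averaged across the function was studied for splines by Nychka (1988).

**Notation:** We write $L=\log n$. The constants $c,C>0$ depend only on the constants in the assumptions and may change between appearances. The relation $a\lesssim b$ means $a\le L^Cb$ for all large $n$, so it hides logarithms. The relation $a\asymp b$ means $cb\le a\le Cb$. The Euclidean norm is $|\cdot|$, and $\|y\|_n^2=|y|^2/n$. The covariate law is $P$, its empirical version is $P_n$, and $\Phi$ is the standard normal distribution function. A box is a product of intervals.

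## 2 Inference for boosted ensembles

We observe i.i.d. pairs $(X_i,Y_i)\in[0,1]^d\times\mathbb R$, $i=1,\dots,n$, with $Y_i=\mu(X_i)+\varepsilon_i$. We also write $\mu$ for the vector $(\mu(X_i))_i$.

A tree $b$ is grown on a response vector $r\in\mathbb R^n$ as follows. Draw disjoint sets $J_b,I_b\subset\{1,\dots,n\}$ uniformly, each of size $m$, and put $\rho=m/n$. Only $J_b$ is used for splitting. A node containing $N<2k$ of its points is a leaf. Any other node receives a nonempty set of candidate coordinates, determined by its box and by a random seed attached to its position in the tree. Subsamples and seeds are drawn afresh for each tree, independently of the data, and the seeds are mutually independent.

A cut is *admissible* if it lies along a candidate coordinate, midway between consecutive points of the node, and leaves at least $\max(k,\alpha N)$ points on each side. The tree takes the admissible cut that most reduces the sum of squares of $r$ in the node, breaking ties in a fixed order. We call a partition admissible if it can be obtained by applying admissible cuts until all nodes are leaves.

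Let $R_b(x)$ be the leaf containing $x$. For $y\in\mathbb R^n$, let $S_by(x)$ be the mean of $y_i$ over the $i\in I_b$ with $X_i\in R_b(x)$, or zero if there are none. Boosting runs for $T$ rounds, with $B$ trees per round and learning rate $\lambda\in(0,1]$. Put $\Lambda=\lambda T$.

> **Algorithm 1: Boosting with a confidence interval at $x$**
>
> 1. Set $r^0=Y$. For $t=1,\dots,T$, grow $B$ trees on $r^{t-1}$ and define $w_t(\cdot)\in\mathbb R^n$ by
> $$\langle w_t(\cdot),y\rangle=\frac1B\sum_{b\text{ in round }t}S_by(\cdot).$$
> Let $K_t$ have rows $w_t(X_i)$, and set $r^t=r^{t-1}-\lambda K_tr^{t-1}$.
> 2. Compute the prediction $\hat\mu(x)=\lambda\sum_t\langle w_t(x),r^{t-1}\rangle$.
> 3. Set $v=0$. For $t=T,\dots,1$, replace $v$ by $v+\lambda\{w_t(x)-K_t^\top v\}$. Call the result $\omega(x)$.
> 4. Compute $\hat V(x)=\sum_i\omega_i(x)^2\min\{(r_i^T)^2,L^4\}$.
>
> **Output:** $\hat\mu(x)\pm z\hat V(x)^{1/2}$, for a normal critical value $z$.

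In the *out-of-bag version*, row $i$ of $K_t$ averages only the trees with $i\notin I_b\cup J_b$. Our results hold for both versions.

Backward induction gives $\hat\mu(x)=\langle\omega(x),Y\rangle$. Define
$$\theta_n(x)=\langle\omega(x),\mu\rangle,\qquad Z_n(x)=\frac{\hat\mu(x)-\theta_n(x)}{\hat V(x)^{1/2}},$$
with $Z_n(x)=0$ if $\hat V(x)=0$. The random target $\theta_n(x)$ is what the same trees would predict from noiseless responses. Section 4 replaces it by $\mu(x)$.

Call $J_b$ *regular* if every box $R$ containing $N\ge k$ of its points satisfies $N/(2m)\le P(R)\le 2N/m$.

**Assumption 1.** The dimension $d$ is fixed, $P$ has a density with values in $[c_0,C_0]$ for some $c_0>0$, and $\mu$ is Lipschitz. Given $X$, the noise has mean zero, has a density bounded by $C_0$, and satisfies $\mathbb E[e^{|\varepsilon|/C_0}\mid X]\le2$.

**Assumption 2.** There are constants $\beta\in(0,1)$, $\alpha\in(0,1/3]$, $\delta\in(0,1-\beta)$ and $\kappa,C_1>0$ such that the following hold.

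(i) $m\asymp n^\beta$ and $L^2\le k\le L^{C_1}$.

(ii) $\lambda/B\le n^{-\delta}\rho$, $(1-\lambda)^T\le1/n$, $\Lambda\le L^{C_1}$ and $BT\le n^{C_1}$. In the out-of-bag version, also $1/B\le n^{-\delta}\rho$.

(iii) For every regular $J_b$, every response vector and every $x$, the expectation of $\operatorname{diam}(R_b(x))^2$ over the seeds is at most $C_1(k/m)^{2\kappa}$.

Assumption 1 allows skewed and heteroscedastic noise. Assumption 2(ii) covers the one-step boosted forest, with $\lambda=1$, $T=2$ and $B=\lceil n^\delta/\rho\rceil$. It also covers stochastic gradient boosting, with $B=1$, $\lambda=n^{-\delta}\rho$ and $T=\lceil L/\lambda\rceil$. Part (iii) asks that leaves shrink at some polynomial rate, however slow. It is verified in Section 4.

**Theorem 1.** *Under Assumptions 1 and 2,*

*(i)* $\displaystyle\int\sup_z\big|\mathbb P\{Z_n(x)\le z\}-\Phi(z)\big|\,dP(x)\to0$;

*(ii)* $\displaystyle\sup_z\big|P\{x:Z_n(x)\le z\}-\Phi(z)\big|\overset p\to0$;

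*(iii)* $P\{x:L^{-C}\rho\le\hat V(x)\le L^C\rho\}\overset p\to1$ *for some $C$.*

The proof is in Appendix A.2.

By (i) and Markov's inequality, there are deterministic sets of test points, of $P$-measure tending to one, on which $Z_n(x)$ is asymptotically normal uniformly in $x$. Part (ii) concerns one fitted ensemble: the proportion of test points covered by its intervals approaches the nominal level.

## 3 Thinned ensembles and their description length

Although $\hat\mu(x)-\theta_n(x)=\langle\omega(x),\varepsilon\rangle$, the weights depend on the noise, so the usual central limit theorem does not apply. This section introduces an auxiliary ensemble whose dependence on the noise can be counted.

Let $\Pi_by(x)$ be the mean of $y_i$ over *all* sample points in $R_b(x)$. Fix $A\ge2$ and put $\gamma=L^{-A}$. Once boosting has finished, retain each tree independently with probability $\lambda/(B\gamma)$, and let $\chi_b$ indicate retention. Define
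$$\tilde F_0[y]=0,\qquad \tilde F_t[y]=\tilde F_{t-1}[y]+\gamma\sum_{b\text{ in round }t}\chi_b\,\Pi_b\big(y-\tilde F_{t-1}[y]\big),\tag{1}$$
where $\Pi_b$ acts on a function through its values at the sample points.

Let $D$ be the union of the retained sets $J_b$, and let $y1_{D^c}$ be $y$ with its coordinates in $D$ set to zero. Define the thinned weights by
$$\langle\tilde\omega(x),y\rangle=\tilde F_T[y1_{D^c}](x).$$
About $\Lambda/\gamma$ trees are retained, so $D$ is a vanishing fraction of the sample. Let $\mathcal G$ be generated by the covariates, all the sets $J_b$, the seeds, the indicators $\chi_b$, and $(\varepsilon_i)_{i\in D}$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) For a constant $C$ that does not depend on $A$,*
$$\int\big\{\langle\omega-\tilde\omega,\varepsilon\rangle^2+|\omega-\tilde\omega|^2\big\}\,dP=O_p(L^C\gamma\rho).$$

*(ii) If $A$ is large enough, then $P\{x:|\tilde\omega(x)|^2<\gamma^{1/2}\rho\}\overset p\to0$.*

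*(iii) For every $A'>0$ there is a $\mathcal G$-measurable list of at most $\exp(m/L^{A'})$ tuples of admissible partitions which, with probability tending to one, contains the tuple of retained partitions.*

The three parts are proved in Appendices A.3–A.5.

For a fixed member of the list, the thinned error is a weighted sum of conditionally independent variables. Its distribution across test points is close to normal, except with probability $\exp(-m/L^{C'})$ for some $C'$. Since $A'$ is arbitrary, a union bound over the list succeeds. Counting all possible tuples of partitions would cost of order $(\Lambda/\gamma)(m/k)L$ in the exponent, which is too much for this argument.

## 4 Application to the regression function

We first give two rules for candidate coordinates that satisfy Assumption 2(iii). The first is a version of the random-split condition of Wager and Athey (2018).

**Lemma 1.** *Let Assumptions 1 and 2(i) hold, and put $\alpha'=\alpha c_0/(4C_0)$.*

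*(a) Suppose that at every node each coordinate is the only candidate with probability at least $\pi>0$. Then Assumption 2(iii) holds with*
$$2\kappa=\frac{\log\{1/(1-\pi\alpha')\}}{\log(1/\alpha)}.$$

*(b) Suppose that every candidate side is at least a fixed fraction $\nu>0$ of the node's longest side. Then it holds with $\kappa=1/d$.*

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\beta>1/(1+2\kappa)$. Then Theorem 1 remains true with $\mu(x)$ in place of $\theta_n(x)$.*

Both statements are proved in Appendix A.6.

The intervals have length $n^{-(1-\beta)/2}$ up to logarithms. Under rule (b), any $\beta>d/(d+2)$ is allowed. The exponent can therefore be arbitrarily close to that of the minimax rate $n^{-1/(d+2)}$ for Lipschitz functions (Stone, 1982).

The feedback term $K_t^\top v$ in Algorithm 1 matters. Take $T=2$ and $\lambda=1$, and let $Q_t$ be the average of the matrices $\Pi_b$ in round $t$. With full-sample leaf means, the weight matrix is $Q_1+Q_2-Q_2Q_1$. Treating the residuals as fresh responses gives $Q_1+Q_2$ instead. Since $0\preceq Q_t\preceq I$, both $\operatorname{tr}(Q_2Q_1^2)$ and $\operatorname{tr}(Q_2^2Q_1)$ are at least $\|Q_2Q_1\|_F^2$. Hence
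$$\|Q_1+Q_2\|_F^2-\|Q_1+Q_2-Q_2Q_1\|_F^2\ge3\|Q_2Q_1\|_F^2 .$$
When $d=1$, with probability tending to one every row of $Q_2Q_1$ is a probability vector on at most $Ck/\rho$ points. Then $\|Q_2Q_1\|_F^2\ge cm/k$, whereas $\|Q_1+Q_2\|_F^2\le4m/k$. Ignoring the feedback thus inflates the total squared weight by a factor bounded away from one.

## Appendix A. Proof of main results

### A.1 Preliminaries

We make three modifications. Each changes the data or the output only on an event of probability $o(1)$.

First, we replace the conditional law of each $\varepsilon_i$ by its law given $|\varepsilon_i|\le L^2$. The new law has density at most $2C_0$ and mean $O(n^{-10})$. Its second moment $\sigma_i^2$ lies in $[c,C]$, with the lower bound following from the bounded density.

Second, we call tree $b$ *void* if $J_b$ is not regular, or if $P_n(R)/P(R)\notin[1/2,2]$ for some box with $P(R)\ge k/(2m)$. For a void tree we set $S_b=\Pi_b=0$. To bound the probability of this event, we use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For each fixed $a$ and a sample of size $N\le n$, it gives, with probability at least $1-n^{-a}$,
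$$|P_N(R)-P(R)|\le C_a\{(P(R)L/N)^{1/2}+L/N\}\quad\text{for all boxes }R.$$
As $k\ge L^2$ and $BT\le n^{C_1}$, some tree is void with probability at most $n^{-10}$.

Third, in the out-of-bag version, we use the ordinary update in any round where some observation belongs to $I_b\cup J_b$ for more than $4\rho B$ trees. By Chernoff's bound this happens with probability at most $nTe^{-cn^\delta}$.

We regard a fit $f$ as a pair, consisting of its vector of fitted sample values and a function in $L^2(P)$. We use the Hilbert norm
$$\|f\|^2=\|f\|_n^2+\int f^2\,dP.$$
On sample values, $\Pi_b$ is an orthogonal projection.

If $b$ is not void, every leaf $R$ of every admissible partition has $P(R)\asymp P_n(R)\asymp k/m$. It thus holds $\asymp k/\rho$ sample points. Consequently $\|f\|\le C\|f\|_n$ when $f$ is constant on leaves, and, with $e_i$ the $i$th basis vector,
$$\sup_x|\Pi_by(x)|\le C\rho^{1/2}|y|,\qquad \sup_x|\Pi_be_i(x)|\le C\rho,\qquad \|\Pi_be_i\|_n^2\le C\rho/n.\tag{2}$$

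Keep the trees fixed as they were grown on $Y$. Let $F_t[y]$ be the fit after $t$ rounds when these trees are applied to the input $y$. Its function part at $t=T$ is $\langle\omega,y\rangle$. Let $\bar\Pi_t$ be the average of $\Pi_b$ in round $t$, and define
$$\bar F_0[y]=0,\qquad\bar F_t[y]=\bar F_{t-1}[y]+\lambda\bar\Pi_t(y-\bar F_{t-1}[y]),\qquad \bar F_T[y]=\langle\bar\omega,y\rangle.$$
Put $a_t=(1-\lambda)^t$. Let $s$ be a vector of i.i.d. uniform signs, independent of everything else.

Finally, let $\mathcal E\in\mathcal G$ be the event that no tree is void, at most $2/\gamma$ trees are retained in each round, and at most $q=2\Lambda/\gamma$ are retained in all. Assumption 2(ii) gives $\Lambda\ge1-a_T\ge1/2$. Since $1/\gamma\ge L^2$, Chernoff's bound yields $\mathbb P(\mathcal E)\to1$. Until $A$ is chosen, the exponents hidden in $\lesssim$ do not depend on it.

### A.2 Proof for Theorem 1

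Choose $A$ so large that Theorem 2(ii) holds and the bound in Theorem 2(i) is $o_p(\gamma^{1/2}\rho)$. Let $\varphi$ be twice continuously differentiable with compact support, and write $\bar\varphi=\int\varphi\,d\Phi$. Let $g_n$ be deterministic measurable functions with $|g_n|\le1$. We show that
$$\int g_n\{\varphi(Z_n)-\bar\varphi\}\,dP\overset p\to0.\tag{3}$$

**Step 1: a fixed tuple.** Condition on $\mathcal G$, work on $\mathcal E$, and fix one tuple from the list in Theorem 2(iii). It determines weights $\tilde\omega$ that vanish on $D$. The variables $(\varepsilon_i)_{i\notin D}$ are independent and keep their laws given the covariates. Define
$$\mathcal X=\{x:|\tilde\omega(x)|^2\ge\gamma^{1/2}\rho\},\qquad\tilde\sigma^2=\sum_i\tilde\omega_i^2\sigma_i^2,\qquad U=\langle\tilde\omega,\varepsilon\rangle/\tilde\sigma,$$
$$\Psi_1=\int_{\mathcal X}g_n\{\varphi(U)-\bar\varphi\}\,dP,\qquad\Psi_2=\int_{\mathcal X}\tilde\sigma^{-2}\Big|\sum_i\tilde\omega_i^2(\varepsilon_i^2-\sigma_i^2)\Big|\,dP.$$
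On $\mathcal X$, Lemma 5 gives $\max_i|\tilde\omega_i|/\tilde\sigma\lesssim\gamma^{-1/4}\rho^{1/2}$. The Berry–Esseen theorem for $\Psi_1$, and a variance bound for $\Psi_2$, show that both conditional means are $O(n^{-c})$.

Write $\varphi$ as a difference of two convex Lipschitz functions, by integrating the positive and negative parts of $\varphi''$ twice. Split $g_n$ into its positive and negative parts. Up to a constant, $\Psi_1$ is then a signed sum of four convex functions of $\varepsilon$. Their squared Lipschitz constants are $\lesssim1/(\gamma^{1/2}m)$, because Lemma 5 gives
$$\int_{\mathcal X}\frac{\langle\tilde\omega,y\rangle^2}{\tilde\sigma^2}\,dP\lesssim\frac{|y|^2}{n\gamma^{1/2}\rho}.$$
The function $\Psi_2$ is convex in $(\varepsilon_i^2)_i$ and obeys the same Lipschitz bound. Indeed, by Cauchy–Schwarz and Lemma 5,
$$\int_{\mathcal X}\tilde\sigma^{-4}\Big(\sum_i\tilde\omega_i^2y_i\Big)^2dP\le\frac C{\gamma^{1/2}\rho}\sum_iy_i^2\int\tilde\omega_i^2\,dP\lesssim\frac{|y|^2}{\gamma^{1/2}m}.$$
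Lemma 8 now gives
$$\mathbb P\{|\Psi_1|+\Psi_2>1/L\mid\mathcal G\}\le C\exp(-\gamma^{1/2}m/L^C).\tag{4}$$

**Step 2: the actual tuple.** Take $A'>A/2+C+1$, with $C$ as in (4), and sum (4) over the list. Theorem 2(iii) implies $|\Psi_1|+\Psi_2\overset p\to0$ for the partitions actually retained. For these partitions, $P(\mathcal X)\overset p\to1$ by Theorem 2(ii).

**Step 3: studentization.** Let $\hat\varepsilon_i$ be $r_i^T$ clipped to $[-L^2,L^2]$. Then $|\hat\varepsilon_i-\varepsilon_i|\le|r_i^T-\varepsilon_i|$, and
$$\Big|\hat V^{1/2}-\Big(\sum_i\tilde\omega_i^2\varepsilon_i^2\Big)^{1/2}\Big|\le L^2|\omega-\tilde\omega|+\Big(\sum_i\tilde\omega_i^2(r_i^T-\varepsilon_i)^2\Big)^{1/2}.$$
We may assume that $A$ was chosen large enough to absorb the factor $L^2$. The first term on the right then has squared $L^2(P)$ norm $o_p(\gamma^{1/2}\rho)$. By Lemmas 5 and 4(c), the squared norm of the second is
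$$\lesssim\rho\,\|r^T-\varepsilon\|_n^2=O_p(\rho n^{-c}).$$

Combine these bounds with $\Psi_2\overset p\to0$ and Theorem 2(i). They give $\hat V/\tilde\sigma^2\to1$ and $\langle\omega-\tilde\omega,\varepsilon\rangle/\tilde\sigma\to0$ in $\mathbb P\otimes P$-probability. As $\varphi$ is continuous with compact support, $\varphi(Z_n)-\varphi(U)\to0$ in the same sense. Together with $\Psi_1\overset p\to0$, this proves (3).

**Step 4: conclusion.** For every $\eta>0$ there are finitely many such functions $\varphi$ and an $\eta'>0$ with the following property. Any law whose integrals of these functions are within $\eta'$ of the normal ones is within Kolmogorov distance $\eta$ of $\Phi$.

Taking $g_n=1$ therefore gives (ii). For (i), take $g_n(x)=\operatorname{sign}\{\mathbb E\varphi(Z_n(x))-\bar\varphi\}$ and take expectations in (3), which is bounded. Part (iii) follows from $\tilde\sigma^2\ge c\gamma^{1/2}\rho$ on $\mathcal X$ and $\int\tilde\sigma^2dP\lesssim\rho$. ∎

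### A.3 Proof for Theorem 2 (i)

Let $y$ be $\varepsilon$ or $s$. The difference $\Delta_t=\tilde F_t[y]-\bar F_t[y]$ satisfies
$$\Delta_t=\Delta_{t-1}-\gamma\sum_b\chi_b\Pi_b\Delta_{t-1}+\xi_t,\qquad\xi_t=\sum_b\Big(\gamma\chi_b-\frac\lambda B\Big)\Pi_b(y-\bar F_{t-1}[y]),$$
with both sums over round $t$.

Given everything except the $\chi_b$, the summands of all the $\xi_t$ are independent and centered. The variances of their scalar coefficients add up to at most $\Lambda\gamma$. Doob's inequality and Lemma 4(a) give
$$\mathbb E\max_t\|\xi_1+\dots+\xi_t\|^2\lesssim\gamma\rho.$$
By Lemma 2, $\mathbb E[1_{\mathcal E}\|\Delta_T\|^2]\lesssim\gamma\rho$.

On $\mathcal E$, a leaf has $P$-mass at most $4k/m$. By regularity it contains at most $8k$ points of any set $J_{b'}$, and hence at most $8kq$ points of $D$. Thus $\|\Pi_b(y1_D)\|_n\lesssim q\rho$, and Lemma 5 gives $\|\tilde F_T[y1_D]\|\lesssim q\rho$. Since $q^2\rho\le\gamma$ for large $n$,
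$$\mathbb E\big[1_{\mathcal E}\|\bar F_T[y]-\tilde F_T[y1_{D^c}]\|^2\big]\lesssim\gamma\rho.\tag{5}$$

By Lemma 3, (5) also holds with $F_T$ in place of $\bar F_T$. The choice $y=\varepsilon$ bounds the first term in the statement. The choice $y=s$ bounds the second, because the average of $\langle v,s\rangle^2$ over $s$ is $|v|^2$. ∎

### A.4 Proof for Theorem 2 (ii)

By (5) with $y=s$, we have $\int|\bar\omega-\tilde\omega|^2dP_n=O_p(L^C\gamma\rho)$. Lemma 7 and Markov's inequality then give
$$
\begin{aligned}
P_n\{|\tilde\omega|^2\le L\gamma^{1/2}\rho\}&\le P_n\{|\bar\omega|^2\le4L\gamma^{1/2}\rho\}+P_n\{|\bar\omega-\tilde\omega|^2\ge L\gamma^{1/2}\rho\}\\
&=O_p(L^C\gamma^{1/4}).
\end{aligned}
$$
This is $o_p(1)$ for large $A$. Hence $\int\psi\,dP_n\overset p\to0$, where
$$\psi=\exp\{-|\tilde\omega|^2/(2\gamma^{1/2}\rho)\}.$$

It remains to pass from $P_n$ to $P$. For a standard Gaussian vector $g$,
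$$\psi(x)=\mathbb E_g\cos\{\gamma^{-1/4}\rho^{-1/2}\langle\tilde\omega(x),g\rangle\}.$$
On $\mathcal E$, the argument of the cosine is a linear combination of at most $M=\lceil qm\rceil$ box indicators.

Consider the class of cosines of all such combinations. On $n$ points, the boxes can be chosen in at most $(n+1)^{2dM}$ distinct ways. The coefficients can be reduced modulo $2\pi$ and rounded to multiples of $1/(nM)$. The class therefore has a uniform $1/n$-net on the sample with log-cardinality at most $CML$. Symmetrization and Hoeffding's maximal inequality bound its expected uniform deviation between $P_n$ and $P$ by $C(ML/n)^{1/2}\to0$.

Thus $\int\psi\,dP\overset p\to0$. The claim follows since $\psi\ge e^{-1/2}$ wherever $|\tilde\omega|^2<\gamma^{1/2}\rho$. ∎

### A.5 Proof for Theorem 2 (iii)

For a tree $b$ in round $t$, define reference responses
$$y_j^*=\varepsilon_j+a_{t-1}\mu(X_j),\qquad j\in J_b.$$
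They are known given $\mathcal G$ when $b$ is retained. Call an internal node of the actual tree *exceptional* if its cut differs from the cut that $y^*$ would select in the same node with the same candidates. Let $E_b$ be the number of exceptional nodes, with $E_b=0$ for a void tree.

Fix $A''$ and put $N_0=L^{A''}$. Put $\zeta=n^{-c/3}$, with $c$ from Lemma 4(c). A tree has depth at most $CL$, and nodes of equal depth are disjoint. We bound $E_b$ by considering three kinds of nodes.

**Large nodes.** At most $CLm/N_0$ nodes hold more than $N_0$ points of $J_b$.

**Nodes with an inaccurate residual.** The set $J_b$ is independent of the data and of $r^{t-1}$. By Lemma 4(c), the expected number of $j\in J_b$ with $|r_j^{t-1}-y_j^*|>\zeta$ is at most $mn^{-c}/\zeta^2=m\zeta$. The expected number of nodes containing such a point is at most $CLm\zeta$.

**The remaining nodes.** A cut reduces the sum of squares of $r$ by $\langle u,r\rangle^2$. Here $u$ is the unit vector on the node's points that sums to zero and is constant on each child. In a remaining node, replacing $r^{t-1}$ by $y^*$ changes $|\langle u,\cdot\rangle|$ by at most $N_0^{1/2}\zeta$.

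Cuts that induce the same bipartition of the points tie under both responses, and the tie is broken in the same way. A remaining node can therefore be exceptional only if two axis-parallel cuts with different bipartitions satisfy
$$\big||\langle u,y^*\rangle|-|\langle u',y^*\rangle|\big|\le2N_0^{1/2}\zeta.\tag{6}$$
Call a set of at most $N_0$ points *fragile* if it admits such a pair of cuts.

Condition on the covariates and $J_b$, and fix a subset of at most $N_0$ points and a pair of cuts. Every entry of $u$ and $u'$ has absolute value at least $1/N_0$. Since the bipartitions differ, the two vectors agree in sign at one point and disagree at another. Each of $u+u'$ and $u-u'$ thus has an entry of absolute value at least $2/N_0$.

The left side of (6) equals $\min_\pm|\langle u\pm u',y^*\rangle|$. The bound on the noise density shows that (6) has probability at most $CN_0^{3/2}\zeta$. A union bound over pairs of cuts shows that the subset is fragile with probability at most $CN_0^{7/2}\zeta$.

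The actual nodes depend on the noise, so we count all subsets that could occur. A remaining node has volume at most $CN_0/m$, by regularity. Its point set is determined by its bounding box, and hence by at most $2d$ of its points. Any two of these points span a box of volume at most $CN_0/m$. By Lemma 6, outside an event of probability $n^{-2}$ there are at most $m(CN_0L^d)^{2d}$ such subsets. The expected number of fragile ones is at most $m\zeta(N_0L)^C$.

Adding the three bounds gives $\mathbb EE_b\le CLm/N_0$ for large $n$, uniformly in $b$. Retention is independent of the trees, so
$$\mathbb E\sum_b\chi_bE_b\le C(\Lambda/\gamma)Lm/N_0.$$
For $A''$ large enough, Markov's inequality gives
$$\sum_b\chi_bE_b\le E:=\lfloor m/(3L^{A'+1})\rfloor$$
with probability tending to one.

To construct the list, visit the retained trees in order, each depth first. For every exceptional node, record its position in this traversal and the index of its cut. Given $\mathcal G$ and this record, the partitions can be rebuilt node by node, using the reference cut at every unrecorded node.

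On $\mathcal E$ there are at most $qm$ positions and $dm$ cuts per position. The number of records with at most $E$ entries is thus at most
$$(1+dqm^2)^E\le n^{3E}\le\exp(m/L^{A'}).$$
Let the list consist of the admissible tuples rebuilt from these records, and let it be empty off $\mathcal E$. ∎

### A.6 Proofs for Lemma 1 and Theorem 3

By regularity, each child has at least a fraction $\alpha/4$ of its parent's $P$-mass. It therefore has at least a fraction $\alpha'$ of its parent's volume. A cut multiplies the side being cut by a factor in $[\alpha',1-\alpha']$.

For Lemma 1(a), every path has at least $\log(m/2k)/\log(1/\alpha)$ cuts. At each node on the path of $x$, the conditional expectation of any given squared side length is multiplied by at most $1-\pi\alpha'$. Hence $\mathbb E\operatorname{diam}(R_b(x))^2\le d(2k/m)^{2\kappa}$.

For Lemma 1(b), induction shows that the shortest side is always at least $\alpha'\nu$ times the longest. A leaf has volume at most $Ck/m$, so its diameter is at most $C(k/m)^{1/d}$.

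For Theorem 3, Lemma 4(b) and $a_T\le1/n$ give
$$\mathbb E\int(\theta_n-\mu)^2\,dP\lesssim m^{-2\kappa}+n^{-\delta}\rho.$$
When $\beta>1/(1+2\kappa)$, the right side is $O(n^{-c}\rho)$. By Theorem 1(iii), $(\theta_n-\mu)/\hat V^{1/2}\to0$ in $\mathbb P\otimes P$-probability. Thus (3) holds with the new centering, and Step 4 of Appendix A.2 applies. ∎

## Appendix B. Auxiliary lemmas

The first lemma is deterministic. It therefore applies even when later trees depend on earlier perturbations.

**Lemma 2.** *Let each $Q_t$ be an average of operators $\Pi_b$. Let $\gamma_t\in[0,2]$ and $\Gamma=\sum_t\gamma_t$. Suppose that $\Delta_0=0$ and*
$$\Delta_t=\Delta_{t-1}-\gamma_tQ_t\Delta_{t-1}+\xi_t.$$
*Then $\max_t\|\Delta_t\|\le C(1+\Gamma)^2\max_t\|\xi_1+\dots+\xi_t\|$.*

**Proof.** Put $\Xi_t=\xi_1+\dots+\xi_t$ and $\Xi^*=\max_t\|\Xi_t\|$. On sample values, $u_t=\Delta_t-\Xi_t$ satisfies
$$u_t=(I-\gamma_tQ_t)u_{t-1}-\gamma_tQ_t\Xi_{t-1}.$$
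The matrix $I-\gamma_tQ_t$ is a contraction, so $\|\Delta_t\|_n\le(1+\Gamma)\Xi^*$. Now use $\Delta_t=\Xi_t-\sum_{j\le t}\gamma_jQ_j\Delta_{j-1}$ and $\|Q_jy\|\le C\|y\|_n$. ∎

**Lemma 3.** *For $y\in\{\varepsilon,\mu,s\}$, we have $\mathbb E\max_t\|F_t[y]-\bar F_t[y]\|^2\lesssim n^{-\delta}\rho$.*

**Proof.** In the ordinary version, $\Delta_t=F_t[y]-\bar F_t[y]$ satisfies the recursion of Lemma 2 with $\gamma_t=\lambda$, $Q_t=\bar\Pi_t$ and
$$\xi_t=\frac\lambda B\sum_b(S_b-\Pi_b)r,$$
where $r$ is the sample vector $y-F_{t-1}[y]$. Let $\mathbb E_t$ condition on the data, $y$ and all earlier rounds. Let $S_b^\circ r$ be the average of $S_br$ over $I_b$, given also $J_b$ and the partition.

Consider a leaf $R$ of a tree that is not void. Let $u_R$ and $u_R'$ be the means of $r$ over its sample points outside and inside $J_b$. The points in $J_b$ form a fraction at most $C\rho$ of the leaf. The set $I_b$ misses the leaf with probability $p_R\le e^{-ck}\le\rho$.

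By exchangeability, $S_b^\circ r=(1-p_R)u_R$ on $R$. By Jensen's inequality, the second moment of $S_br$ there is at most the mean of $r_i^2$ over the points outside $J_b$. Summing over leaves gives
$$\mathbb E_t\|S_br\|^2\le C\|r\|_n^2.$$
Also $|S_b^\circ r-\Pi_br|\le C\rho(|u_R|+|u_R'|)$ on $R$. Therefore
$$\mathbb E_t\|S_b^\circ r-\Pi_br\|^2\le C\rho^2\Big(\|r\|_n^2+\mathbb E_t\frac1m\sum_{j\in J_b}r_j^2\Big)\le C\rho^2\|r\|_n^2.\tag{7}$$

For the out-of-bag version, write $h_b=S_br$ and let $\bar h$ be its average in the round. Let $f_i\le4\rho$ be the fraction of trees with $i\in I_b\cup J_b$. The out-of-bag mean at $X_i$ differs from $\bar h(X_i)$ by
$$\frac1{1-f_i}\Big\{f_i\bar h(X_i)-\frac1B\sum_{b:\,i\in I_b\cup J_b}h_b(X_i)\Big\}.$$
By Cauchy–Schwarz, the squared $\|\cdot\|_n$ norm of this vector is at most
$$C\rho^2\|\bar h\|_n^2+\frac{C\rho}{nB}\sum_b\sum_{i\in I_b\cup J_b}h_b(X_i)^2 .$$
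We have $\sum_{I_b}h_b(X_i)^2\le\sum_{I_b}r_i^2$ and $\sum_{J_b}h_b(X_i)^2\le Cm\|h_b\|_n^2$. This extra term thus satisfies the same bound as (7).

The terms $S_br-S_b^\circ r$ are centered and conditionally independent within each round. Apply Doob's inequality to their sums, and the triangle inequality to the other terms. This gives
$$\mathbb E\max_t\|\xi_1+\dots+\xi_t\|^2\le C\Big(\frac{\Lambda\lambda}B+\Lambda^2\rho^2\Big)\max_t\mathbb E\|y-F_t[y]\|_n^2.$$
By contraction, $\|y-\bar F_t[y]\|_n\le\|y\|_n\lesssim1$. Lemma 2 then yields
$$\mathbb E\max_t\|\Delta_t\|^2\lesssim n^{-\delta}\rho\,\big(1+\mathbb E\max_t\|\Delta_t\|^2\big).$$
The expectation is finite, so the last term can be absorbed on the left. ∎

**Lemma 4.** *The following bounds hold for large $n$.*

*(a) For $y\in\{\varepsilon,s\}$, both $\mathbb E\max_t\|\bar F_t[y]\|^2$ and $\mathbb E\max_{t,b}\|\Pi_b(y-\bar F_t[y])\|^2$ are $\lesssim\rho$.*

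*(b) $\mathbb E\max_t\|F_t[\mu]-(1-a_t)\mu\|^2\lesssim m^{-2\kappa}+n^{-\delta}\rho$.*

*(c) $\mathbb E\max_t\|r^t-\varepsilon-a_t\mu\|_n^2\le n^{-c}$.*

**Proof.** Boxes cut out at most $(n+1)^{2d}$ subsets of the sample, and every leaf of a tree that is not void holds at least $c/\rho$ sample points. Given the covariates, Hoeffding's inequality and a union bound over these subsets give $\mathbb E\max_b\|\Pi_by\|^2\lesssim\rho$. Lemma 2 with $\xi_t=\lambda\bar\Pi_ty$ proves (a).

For (b), the difference $\bar F_t[\mu]-(1-a_t)\mu$ satisfies the recursion of Lemma 2 with
$$\xi_t=\lambda a_{t-1}(\bar\Pi_t\mu-\mu).$$
Assumption 2(iii) and the Lipschitz condition give $\mathbb E\|\Pi_b\mu-\mu\|^2\lesssim m^{-2\kappa}+n^{-10}$. Now apply Lemmas 2 and 3.

Part (c) follows from (a), (b), Lemma 3 and the identity
$$r^t-\varepsilon-a_t\mu=(1-a_t)\mu-F_t[\mu]-F_t[\varepsilon].\qquad∎$$

**Lemma 5.** *On $\mathcal E$, let (1) be run with any admissible partitions for the retained trees. Then $\max_t\|\tilde F_t[y]\|\lesssim\max_b\|\Pi_by\|_n$ for every $y$, and*
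$$\int\langle\tilde\omega,y\rangle^2dP\lesssim\frac{|y|^2}n,\qquad\int\tilde\omega_i^2\,dP\lesssim\frac\rho n,\qquad\sup_{i,x}|\tilde\omega_i(x)|\lesssim\rho.$$

**Proof.** The first claim is Lemma 2 with $\xi_t=\gamma\sum_b\chi_b\Pi_by$. It gives the two integral bounds, since $\|\Pi_by\|_n\le\|y\|_n$ and by (2).

It also shows that the sample vector of $\tilde F_t[e_i]$ has Euclidean norm $\lesssim\rho^{1/2}$. By (2), $|\Pi_b(e_i-\tilde F_t[e_i])(x)|\lesssim\rho$ for every $x$. Summing the increments in (1) proves the last bound. ∎

**Lemma 6.** *Take $N\le n$ independent points from $P$, and let $1/N\le v\le1$. With probability at least $1-n^{-2}$, each point spans a box of volume at most $v$ with no more than $CNvL^d$ of the points.*

**Proof.** For fixed $x$, the set $\{x'\in[0,1]^d:\prod_j|x_j-x_j'|\le v\}$ has volume at most
$$2^dv\sum_{j<d}\frac{\log^j(1/v)}{j!}\le CvL^{d-1}.$$
Condition on one point, apply Chernoff's bound to the others, and take a union bound. ∎

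The next lemma shows that the signed weights produced by boosting cannot nearly cancel at many points.

**Lemma 7.** *With probability tending to one, $P_n\{|\bar\omega|^2\le z\rho\}\lesssim z^{1/2}$ for all $z>0$.*

**Proof.** Work on the event that no tree is void. Let $\Omega$ be the matrix with rows $\bar\omega(X_i)$. Put $t_0=\min(T,\lfloor1/\lambda\rfloor)$, so that $\lambda t_0\in[1/2,1]$, and let $H=\lambda\sum_{t\le t_0}\bar\Pi_t$.

For $v\in\mathbb R^n$, set $v_0=v$ and $v_t=(I-\lambda\bar\Pi_t)v_{t-1}$. Then $\Omega v=v-v_T$. Since $0\preceq\bar\Pi_t\preceq I$,
$$G:=\lambda\sum_{t\le T}|\bar\Pi_t^{1/2}v_{t-1}|^2\le|v|^2-|v_T|^2\le2\langle v,\Omega v\rangle.$$
For $t\le t_0$, Cauchy–Schwarz gives $|v_t-v|^2\le G$. Therefore
$$\langle v,Hv\rangle\le2G+2\lambda t_0G\le8\langle v,\Omega v\rangle.\tag{8}$$

Let $\mathcal A=\{i:|\bar\omega(X_i)|^2\le z\rho\}$, and suppose it has $pn>0$ elements. Let $H_{\mathcal A}$ and $\Omega_{\mathcal A}$ be the corresponding principal submatrices. As $H_{\mathcal A}\succeq0$, (8) implies $\|H_{\mathcal A}\|_F^2\le8\operatorname{tr}(H_{\mathcal A}\Omega_{\mathcal A})$. Hence
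$$\|H_{\mathcal A}\|_F^2\le64\|\Omega_{\mathcal A}\|_F^2\le64\,pn\,z\rho.$$

The range of each $\Pi_b$ contains the constants, so the entries of $H_{\mathcal A}$ sum to at least $p^2n/2$. An entry is nonzero only if its two points share a leaf. By Lemma 6 with $v=Ck/m$, each row has at most $n_0\lesssim1/\rho$ nonzero entries. Cauchy–Schwarz gives
$$\|H_{\mathcal A}\|_F^2\ge\frac{(p^2n/2)^2}{pn\,n_0}.$$
Comparing the two bounds yields $p^2\le256\,n_0z\rho\lesssim z$. ∎

The last lemma is Talagrand's (1995) convex concentration inequality, centered at the mean. See also Ledoux (2001, Corollary 4.10 and Proposition 1.8).

**Lemma 8.** *Let $\eta_1,\dots,\eta_N$ be independent, each taking values in an interval of length at most $a$. Let $f:\mathbb R^N\to\mathbb R$ be convex and $\ell$-Lipschitz. There are universal constants $c,C$ such that, for every $z>0$,*
$$\mathbb P\{|f(\eta)-\mathbb Ef(\eta)|>z\}\le C\exp\{-cz^2/(a\ell)^2\}.$$
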